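\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\title{A Phase Transition for the Existence of the Maximum Likelihood Estimator in Large Spiked Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the rank-$r$ maximum likelihood estimator exists when a symmetric third-order tensor of rank $r$ is observed in Gaussian noise and the dimension grows. For every $r\ge3$ the answer can be negative with probability tending to one, at arbitrarily large signal strength. We locate the transition between existence and non-existence for strong signals with two nearly cancelling components, including its exact constant. For $r=2$ there is no such failure: above an absolute signal strength the estimator exists, however correlated the components are. For nearly orthogonal components it exists at every signal strength and every fitted rank.
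\end{abstract}

\section{Introduction}

Moment methods for latent variable models \cite{AGHKT}, like many other learning procedures, fit a canonical polyadic decomposition $\sum_{i\le r}a_i^{\otimes3}$ to a noisy tensor. With Gaussian noise, the maximum likelihood estimator (MLE) is the nearest tensor of rank at most $r$.

For $r\ge2$ these tensors do not form a closed set, so a nearest one need not exist \cite{dSL,CGLM}. Over the reals this happens on sets of positive volume \cite{dSL}. Every minimizing sequence then has diverging components \cite{KDS}, a difficulty that also affects tensor regression \cite{ZWH}. The closest positive result is that of Evert and De Lathauwer \cite{EDL}, who compute a Frobenius ball around a low-rank signal inside which a best approximation exists.

These results do not decide the question in large dimension $n$. A set of positive volume may have vanishing probability, and the noise of the spiked tensor model, whose Frobenius norm is of order $n$, leaves every fixed ball. Large-dimensional analyses have treated rank-one fits \cite{JLM,GCC} and successive rank-one fits \cite{SGG}, which always exist, or critical points of the rank-$r$ likelihood \cite{QD}. To our knowledge, it has remained open whether the MLE of a correctly specified model exists with high probability. For logistic regression, the corresponding question was answered by Cand\`es and Sur \cite{CS}.

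We show that the answer is negative in general, and that it depends on the rank and on the geometry of the signal. Consider a signal of strength $\beta$ in which two components nearly cancel, at an angle of order $\sqrt\tau$. For large $\beta$, the probability of existence tends to $1$ or $0$ according to whether $\tau\beta^4$ is above or below an explicit constant $\Theta$ (Theorem~\ref{thm:transition}). For every $r\ge3$ this constant can be positive (Corollary~\ref{cor:example}). For $r=2$, the MLE exists as soon as the second singular value of the signal is at least $10$ (Theorem~\ref{thm:two}). For nearly orthogonal signals it always exists (Theorem~\ref{thm:orth}).

Following \cite{GCC,SGG}, we use random matrices formed by contracting the noise with the estimated directions to obtain equations for a few summary statistics. Those works assume that the statistics converge. We need equations that hold at global optima with no such assumption, and obtain them from the Kac--Rice method of \cite{ABC}. The equations show that, to first order, noise acts on the fitted tensor as a change of basis, which preserves rank. Existence is decided by the second-order term.

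\section{Spiked tensor and maximum likelihood}

Let $\Sym^3(\R^n)$ be the space of symmetric third-order tensors with the Frobenius norm $|\cdot|$. We observe
\[
T=S+W,
\]
where $S$ is a fixed tensor supported on a fixed number of coordinates, and $W$ is centered Gaussian with $\Ex\ip WX^2=|X|^2/n$ for all symmetric $X$. A tensor has rank at most $r$ if it is a sum of $r$ real cubes $a_i^{\otimes 3}$. The \emph{rank-$r$ MLE exists} if $|T-X|$ attains its infimum over such $X$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$'', all other parameters being fixed.

We write $abc$ for the symmetrization of $a\otimes b\otimes c$, and $ab$ for that of $a\otimes b$, so that tensors are cubic polynomials in the vectors of a basis. The matrix $X[u]$ is the contraction of $X$ with $u$. We set $X(u)=\ip X{u^3}$ and $\|X\|_\sigma=\max_{|u|=1}X(u)$. The symmetric matrix $\rho(X)$ is defined by $u^\top\rho(X)u=|X[u]|^2$, and the square roots of its eigenvalues are the \emph{singular values} $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. For a matrix $A$, the operator norm is $\|A\|$ and
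\[
A\cdot X=(A\otimes A\otimes A)X,\qquad A\circ X=(A\otimes I\otimes I+I\otimes A\otimes I+I\otimes I\otimes A)X .
\]
A \emph{frame} is a matrix with orthonormal columns. The closure of the tensors of rank at most $r$ consists of the $U\cdot C$, where $U$ is an $n\times r$ frame and $C$ lies in the corresponding closure $\mathcal K_r\subset\Sym^3(\R^r)$.

A binary cubic is \emph{real-rooted} if it is a product of three real linear forms. This is a closed condition. A binary cubic that is not real-rooted equals $x^2y+y^3$ in some basis, and has rank two because
\begin{equation}\label{eq:split}
x^2y+\tau y^3=\frac{(\sqrt{3\tau}\,y+x)^3+(\sqrt{3\tau}\,y-x)^3}{6\sqrt{3\tau}}\qquad(\tau>0).
\end{equation}
Conversely, $a^3+b^3$ is not real-rooted when $a,b$ are independent. Hence $x^2y+\tau y^3$ has rank at most two if and only if $\tau>0$.

\section{Main results}

\subsection{Associated random matrices}

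The Hessian of $U\mapsto\ip W{U\cdot C}$ is built from the contractions of $W$ with the columns of $U$. It will take the form
\[
H(\Lambda)=\Lambda\otimes I_m-\sum_jA_j\otimes G_j .
\]
Here $\Lambda$ and the finitely many $A_j$ are symmetric $k\times k$ matrices, $n-m$ is fixed, and the $G_j$ are independent $m\times m$ GOE matrices with off-diagonal variance $1/n$. Put $\eta(B)=\sum_jA_jBA_j$.

\begin{lemma}\label{lem:det}
Let $\Gamma\succ0$ satisfy $\|\Gamma\eta(I)\Gamma\|<1$. Uniformly for bounded $\Lambda$,
\[
\frac1n\log\Ex\big[\det H(\Lambda)\,\mathbf 1_{H(\Lambda)\succeq0}\big]\le\tr\Lambda\Gamma-k-\log\det\Gamma-\tfrac12\tr\Gamma\eta(\Gamma)+o(1).
\]
\end{lemma}

\begin{proof}
Let $\ell_j$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_j^*$ annihilates the vacuum. Set $L=\sum_jA_j\otimes\ell_j$, and let $\omega$ be the trace tensored with the vacuum state. By asymptotic freeness \cite[Ch.~5]{AGZ}, for Lipschitz $\phi$,
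\[
m^{-1}\Ex\tr\phi(H(\Lambda))\to\psi(\Lambda):=\omega\big(\phi(\Lambda-L-L^*)\big),
\]
uniformly for bounded $\Lambda$.

At $\Lambda_0=\Gamma^{-1}+\eta(\Gamma)$ there is a factorization, as in \cite{Leh}:
\[
H_0:=\Lambda_0-L-L^*=(1-\Gamma L)^*\Gamma^{-1}(1-\Gamma L).
\]
Since $\|L\Gamma\|^2=\|\Gamma\eta(I)\Gamma\|<1$, the operator $1-\Gamma L$ is invertible, so $H_0\succeq2\delta$ for some $\delta>0$. Since $L^*$ annihilates the vacuum, the vacuum expectation of $H_0^{-1}=(1-\Gamma L)^{-1}\Gamma(1-L^*\Gamma)^{-1}$ is $\Gamma$. Replacing $\Gamma$ by $t\Gamma$ with $0<t\le1$, we find that $\omega(\log H_0)$ has derivative $-k/t+t\tr\Gamma\eta(\Gamma)$ and equals $-\log\det(t\Gamma)+o(1)$ as $t\to0$. At $t=1$ this gives
\[
\omega(\log H_0)=-\log\det\Gamma+\tfrac12\tr\Gamma\eta(\Gamma).
\]

Take $\phi=\log$ on $[\delta,\infty)$, extended by its tangent line below $\delta$. Then $\psi$ is concave with gradient $\Gamma$ at $\Lambda_0$. So $\psi(\Lambda)\le\omega(\log H_0)+\tr\Gamma(\Lambda-\Lambda_0)$, which is the claimed bound. Finally, $\det H\,\mathbf 1_{H\succeq0}\le e^{\tr\phi(H)}$, and $\tr\phi(H)$ is an $O(1)$-Lipschitz function of standard Gaussians. Gaussian concentration gives $\log\Ex e^{\tr\phi(H)}\le\Ex\tr\phi(H)+O(1)$.
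\end{proof}

\subsection{Limiting maxima of the noise}

Fix $C\in\Sym^3(\R^s\oplus\R^k)$ and an $n\times s$ frame $V$, where $s=0$ is allowed. Let $\rho$ and $A_j$, $j\le s+k$, be the lower right $k\times k$ blocks of $\rho(C)$ and $\sqrt6\,C[e_j]$. Then $\eta(I)\preceq6\rho$. Define $\kappa(\gamma)=(\gamma^2-1)/2-\log\gamma$.

\begin{proposition}\label{prop:kr}
Suppose that $\rho\succ0$, $0<\gamma\le1$, and $\Gamma=\gamma(3\rho)^{-1/2}$ satisfies $\|\Gamma\eta(I)\Gamma\|<1$. Let $f(U)=\ip W{(V,U)\cdot C}$ on the $n\times k$ frames orthogonal to $V$. For each $\delta>0$, w.h.p.,
\[
\big|\max f-\gamma\tr(3\rho)^{1/2}\big|\le|C|\sqrt{2k\kappa(\gamma)+\delta}.
\]
\end{proposition}

\begin{proof}
Extend $k\times k$ matrices by zero on $\R^s$. By a net argument the multilinear operator norm of $W$ is bounded w.h.p., so $Z=(V,U)^\top\cdot W$ is bounded uniformly in $U$. Thus $\max f$ is Lipschitz in $C$. We may therefore assume that $\Omega\mapsto\Omega\circ C$ is injective on skew-symmetric $k\times k$ matrices, since this holds for $C=\sum_je_j^3$ and hence generically.

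Fix $U$ and put $m=n-s-k$. Tangent vectors are $U\Omega+Y$, with $\Omega$ skew-symmetric and $Y$ orthogonal to $(V,U)$. The $\Omega$-gradient of $f$ is a nondegenerate linear function of $Z$. Expanding $f(U(I-Y^\top Y)^{1/2}+Y)$ shows that the $Y$-gradient has $m$ independent $\mathcal N(0,3\rho/n)$ rows. It also shows that the negative $Y$-Hessian is $H(\Lambda)$, where $\tr\Lambda B=\ip Z{B\circ C}$ for all symmetric $B$. The tensor $Z$, the $Y$-gradient and the $G_j$ involve the entries of $W$ with respectively zero, one and two indices outside the span of $(V,U)$. They are therefore independent.

Put $D=\Gamma\circ C$. We count local maxima with $Z$ bounded and $|Z-D|^2>2k\kappa(\gamma)+\delta$ by the Kac--Rice formula \cite[Ch.~6]{AW}. The volume of the manifold times the density of the gradient at zero is
\[
\exp\big(\tfrac n2[k-\log\det(3\rho)]+o(n)\big).
\]
At a local maximum, Fischer's inequality bounds the determinant of the negative Hessian by a constant times $\det H(\Lambda)$. Given a vanishing gradient, $Z$ has density $n^{O(1)}e^{-n|Z|^2/2}$ on a fixed subspace. By Lemma~\ref{lem:det}, the exponential rate of the integrand at $Z$ is at most
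\[
-\tfrac12|Z|^2+\ip ZD-\tfrac k2-k\log\gamma-\tfrac12\tr\Gamma\eta(\Gamma)=k\kappa(\gamma)-\tfrac12|Z-D|^2<-\tfrac\delta2,
\]
where we used $|D|^2=k\gamma^2+\tr\Gamma\eta(\Gamma)$. So w.h.p.\ there is no such local maximum. Since $f=\ip ZC$ and $\ip DC=\gamma\tr(3\rho)^{1/2}$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We draw two consequences. First let $s=0$ and $\gamma<1/\sqrt2$, so that the hypothesis holds whenever $\rho\succ0$. Using a finite net of unit tensors $C$, we get w.h.p., for all $X$ supported on some $k$-dimensional subspace,
\begin{equation}\label{eq:width}
\ip WX\le\sqrt3\,\gamma\sum_{i\le k}\sigma_i(X)+\big(\sqrt{2k\kappa(\gamma)}+o(1)\big)|X|.
\end{equation}
The choice $\gamma=0.6$ gives $\ip WX\le1.7\sqrt k\,|X|$.

Next let $V$ be the frame of the first $r$ coordinates. For an $r\times r$ contraction $M$ and $C\in\Sym^3(\R^r)$, define
\[
R=(I-M^\top M)^{1/2},\qquad h(C,M)=\tr\big(3R\rho(C)R\big)^{1/2}.
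\]
We claim that, in probability and uniformly over $|C|\le1$ and $\|R\|^2\le0.48$,
\begin{equation}\label{eq:band}
\max_{U:\,V^\top U=M}\ip W{U\cdot C}\to h(C,M).
\end{equation}
These frames are the matrices $VM+\widetilde UR$, with $\widetilde U$ a frame orthogonal to $V$. The tensor $\binom MR\cdot C$ has $\rho=R\rho(C)R$ and $\eta(I)\preceq6\|R\|^2\rho$. When $\rho\succ0$, Proposition~\ref{prop:kr} therefore applies with $\gamma=1$, for which $\kappa(1)=0$. This proves \eqref{eq:band} on a dense set of $(C,M)$. Equicontinuity on the event \eqref{eq:width} makes the convergence uniform.

\subsection{Limiting summary statistics}

Let $S\in\Sym^3(\R^r)$, identified with $V\cdot S$. Let $\mathcal K\subset\Sym^3(\R^r)$ be closed and contain $S$. For a minimizer $(U,C)$ of $|T-U\cdot C|$ over $n\times r$ frames $U$ and $C\in\mathcal K$, the summary statistics are
\[
C,\qquad M=V^\top U,\qquad Z=U^\top\cdot W.
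\]
Note that $U^\top\cdot T=M^\top\cdot S+Z$.

\begin{theorem}\label{thm:stat}
Suppose that $\sigma_r(S)\ge7\sqrt r$. There are events $\mathcal E_n$ with $\Pb(\mathcal E_n)\to1$ on which every minimizer satisfies
\begin{equation}\label{eq:apriori}
|U\cdot C-S|\le3.4\sqrt{2r},\qquad\|R\|\le3.4\sqrt{2r}/\sigma_r(S).
\end{equation}
Along any sequence of outcomes in $\mathcal E_n$, every limit point of $(C,M,Z)$ satisfies
\begin{equation}\label{eq:stat}
Z=\Gamma\circ C,\qquad\Gamma=R\big(3R\rho(C)R\big)^{-1/2}R,\qquad0\preceq\Gamma\prec\tfrac13I,
\end{equation}
the inverse being taken on the range of $R$. Moreover, $M$ maximizes $\ip S{M\cdot C}+h(C,M)$ among contractions with $\|R\|^2\le0.48$.
\end{theorem}

\begin{proof}
Let $\mathcal E_n$ be the event that \eqref{eq:width} holds with $k=2r$ and $\gamma=0.6$, and that \eqref{eq:band} holds with an error tending slowly to zero. For $X=U\cdot C$, optimality gives
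\[
|X-S|^2\le2\ip W{X-S}\le3.4\sqrt{2r}\,|X-S|.
\]
Applying $I-UU^\top$ to one index of $X-S$ gives $\sigma_r(S)\|R\|\le|X-S|$. This proves \eqref{eq:apriori}, and thus $\|R\|^2\le0.48$ and $\sigma_r(C)\ge2\sqrt r$.

The frame $U$ maximizes $\ip T{U\cdot C}=\ip S{M\cdot C}+\ip ZC$. By \eqref{eq:band}, a limit point has the stated maximality in $M$ and satisfies $\ip ZC=h(C,M)$. It also satisfies $\ip Z{C'}\le h(C',M)$ for every $C'$. As $\rho(C)\succ0$, the function $h(\cdot,M)$ is differentiable at $C$, so $Z$ is its gradient. That gradient is $\Gamma\circ C$. Finally, $3\Gamma\rho(C)\Gamma=R^2$, whence $\|\Gamma\|\le\|R\|/(\sqrt3\,\sigma_r(C))<1/3$.
\end{proof}

\subsection{The phase transition}

Fix $r\ge2$ and any basis $x,y,z_1,\dots,z_{r-2}$ of $\R^r$, with dual basis $x^*,y^*,z_i^*$. Let
\[
F_\tau=x^2y+\tau y^3+\sum_iz_i^3,\qquad\rho_0=\rho(F_0)\succ0.
\]
For $\tau>0$, identity \eqref{eq:split} writes $F_\tau$ as a sum of $r$ cubes of independent vectors. Let $\mathcal T$ be the span of $y^3$ and of the monomials divisible by $x^2$, by $xy$ or by some $z_i^2$. Let $\nu\ne0$ be the orthogonal projection of $(y^*)^3$ onto $\mathcal T$, and set
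\begin{equation}\label{eq:Theta}
\boxed{\ \Theta=-\tfrac13\big\langle\nu,\ (\rho_0^{-1}\otimes\rho_0^{-1}\otimes I)F_0\big\rangle\ }
\end{equation}

\begin{theorem}\label{thm:transition}
For every $\delta>0$ there are $\tau_0,\beta_0>0$ such that the following holds for $S=\beta F_\tau$ with $|\tau|\le\tau_0$ and $\beta\ge\beta_0$:
\[
\lim_{n\to\infty}\Pb(\text{the rank-$r$ MLE exists})=
\begin{cases}1&\text{if }\tau\beta^4\ge\Theta+\delta,\\0&\text{if }\tau\beta^4\le\Theta-\delta.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the model near $F_0$.} Let $B$ range over the matrices whose $xx$ entry in our basis vanishes. The differential of $(B,t)\mapsto(I+B)\cdot F_t$ at the origin has image $\mathcal T$, which has dimension $r^2$. So this map is locally a chart of a manifold $\mathcal M$ with tangent space $\mathcal T$ at $F_0$. Let $\theta:\mathcal M\to\R$ be the coordinate $t$. No tensor $B\circ F_0$ contains the monomial $y^3$, so $\nabla\theta(F_0)=\nu$.

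Every matrix near $I$ is the product of some $I+B$ and a scaling $(x,y)\mapsto(ux,u^{-2}y)$, and this scaling sends $F_t$ to $F_{t/u^6}$. Hence, for $c\in\mathcal M$ near $F_0$ and $A$ near $I$,
\begin{equation}\label{eq:invariance}
A\cdot c\in\mathcal M,\qquad\theta(A\cdot c)=\big(1+O(\|A-I\|)\big)\theta(c).
\end{equation}

We claim that, near $F_0$, the tensors of rank at most $r$ are exactly those of $\mathcal M\cap\{\theta>0\}$. One inclusion is \eqref{eq:split}. For the other, let $\xi=x^*+\sum_iz_i^*$ and $\xi'=\sum_iiz_i^*$. The matrix $F_0[\xi]$ is invertible. The matrix $F_0[\xi']F_0[\xi]^{-1}$ vanishes on $\operatorname{span}(x,y)$ and has the simple eigenvalue $i$ on $z_i$. If $c=\sum_{j\le r}a_j^3$ is near $F_0$, then $c[\xi]$ is invertible, and the $a_j$ form a basis of eigenvectors of $c[\xi']c[\xi]^{-1}$. By continuity of spectral projectors, $c=A\cdot(g+\sum_iz_i^3)$, where $A$ is near $I$ and $g$ is a rank-two cubic in $x,y$ near $x^2y$. The chart above for $r=2$ covers all binary cubics near $x^2y$, so we may take $g=x^2y+ty^3$. Then $t>0$, and the claim follows from \eqref{eq:invariance}. In particular, $\mathcal K_r=\mathcal M\cap\{\theta\ge0\}$ near $F_0$.

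\emph{Step 2: optimality conditions.} Put $\varepsilon=1/\beta$. In the rest of this proof, $o(1)$ denotes a quantity that is uniformly small when $\tau_0$ and $1/\beta_0$ are small. Apply Theorem~\ref{thm:stat} with $\mathcal K=\mathcal K_r$, rotating $U$ and $C$ so that $M$ is symmetric positive definite. By \eqref{eq:apriori}, $R$ and $U-V$ are $O(\varepsilon)$, and $c:=\varepsilon C=F_\tau+O(\varepsilon)$.

The tensor $c$ is a nearest point of $\mathcal K_r$ to $\varepsilon U^\top\cdot T$. By Step 1,
\begin{equation}\label{eq:kkt}
N:=M\cdot F_\tau+\varepsilon Z-c=N_\perp-\mu\nabla\theta(c),\qquad\mu\ge0,\quad\theta(c)\ge0,\quad\mu\,\theta(c)=0,
\end{equation}
with $N_\perp$ normal to $\mathcal M$ at $c$. If the MLE exists, some minimizer has $\theta(c)>0$ and so $\mu=0$. If it does not, every minimizer has $\theta(c)=0$. Relation \eqref{eq:kkt} and each of these two equalities pass to limit points. It is therefore enough to show that every limit point has $\theta(c)>0$ in the first case of the theorem, and $\mu>0$ in the second. Fix a limit point.

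\emph{Step 3: the size of $\Gamma$.} Write $R=\varepsilon R_1$ and $D=(3R_1\rho_0R_1)^{1/2}$. For bounded $R_1$ we have $M=I-\varepsilon^2R_1^2/2+O(\varepsilon^4)$, and therefore
\[
\ip S{M\cdot C}+h(C,M)=\ip SC-\tfrac12\tr D^2+\tr D+o(1)=\ip SC+\tfrac r2-\tfrac12|D-I|^2+o(1).
\]
The choice $R_1=(3\rho_0)^{-1/2}$ gives $D=I$, so the maximality of $M$ forces $D=I+o(1)$. Hence $R_1^2=(3\rho_0)^{-1}+o(1)$, and by \eqref{eq:stat},
\[
\Gamma=\varepsilon^2\big((3\rho_0)^{-1}+o(1)\big).
\]

\emph{Step 4: the second-order term.} Let $Q$ be the symmetrization of $\frac13(\rho_0^{-1}\otimes\rho_0^{-1}\otimes I)F_0$, so that $\ip\nu Q=-\Theta$. Expanding the tensor cube gives $(I-\Gamma)\cdot c=c-\Gamma\circ c+\varepsilon^4(Q+o(1))$. Since $\varepsilon Z=\Gamma\circ c$ exactly, \eqref{eq:kkt} becomes
\[
d:=(I-\Gamma)\cdot c-M\cdot F_\tau=\mu\nabla\theta(c)-N_\perp+\varepsilon^4(Q+o(1)).
\]
By \eqref{eq:invariance}, $d$ is a chord between two points of $\mathcal M$ near $F_0$. Its component normal to $\mathcal M$ at $c$ is therefore $o(1)|d|$. This gives $|N_\perp|\le O(\varepsilon^4)+o(1)|d|$, and so $|d|+|N_\perp|=O(\mu+\varepsilon^4)$. The increment of $\theta$ along the chord is $\ip\nu d+o(1)|d|$, and $\ip\nu{N_\perp}=o(1)|N_\perp|$. Using \eqref{eq:invariance} at both endpoints, we obtain
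\[
(1+o(1))\,\theta(c)-(|\nu|^2+o(1))\,\mu=(1+o(1))\,\tau-\varepsilon^4(\Theta+o(1)).
\]
The right side is positive if $\tau\beta^4\ge\Theta+\delta$, which forces $\theta(c)>0$. It is negative if $\tau\beta^4\le\Theta-\delta$, which forces $\mu>0$.
\end{proof}

\begin{corollary}\label{cor:example}
Let $r\ge3$. Suppose that the basis consists of unit vectors, pairwise orthogonal except that $\ip y{z_1}=\alpha$. Then
\[
\Theta=-\frac{\alpha^3}{3(1+2\alpha^2)(1-\alpha^2)^2},
\]
which equals $4/81$ at $\alpha=-1/2$. In particular, for every $r\ge3$ there are signals of rank $r$, with $\sigma_r(S)$ arbitrarily large, for which w.h.p.\ the rank-$r$ MLE does not exist.
\end{corollary}

\begin{proof}
Write $z=z_1$. Here $\rho_0=\frac29xx^\top+\frac19yy^\top+\sum_iz_iz_i^\top$. So $x$ and the $z_i$ with $i\ge2$ are eigenvectors of $\rho_0$, and $\rho_0^{-1}z=z^*$. The terms of $F_0$ other than $z^3$ contribute to \eqref{eq:Theta} multiples of $x^2$ or of $z_i^2$, which are orthogonal to $\nu$. Thus $\Theta=-\frac13\ip\nu{z(z^*)^2}$.

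The space $\mathcal T^\perp$ is spanned by $(y^*)^2z^*$ and by dual monomials containing some $z_i$ with $i\ge2$. The latter are orthogonal to $(y^*)^3$ and to $(y^*)^2z^*$. With $g=(1-\alpha^2)^{-1}$ we have $|y^*|^2=|z^*|^2=g$ and $\ip{y^*}{z^*}=-\alpha g$. Therefore
\[
\nu=(y^*)^3+\frac{3\alpha}{1+2\alpha^2}(y^*)^2z^*,\qquad\ip{(y^*)^3}{z(z^*)^2}=0,\qquad\ip{(y^*)^2z^*}{z(z^*)^2}=\frac{\alpha^2g^2}3.
\]
This gives the formula. For the last claim, take $\alpha=-1/2$, $\beta$ large and $\tau=2/(81\beta^4)$.
\end{proof}

\subsection{Two spikes}

For $r=2$, equation \eqref{eq:stat} excludes this failure without any expansion in $1/\beta$.

\begin{theorem}\label{thm:two}
If $S$ has rank two and $\sigma_2(S)\ge10$, then w.h.p.\ the rank-two MLE exists. It is also a best approximation of $T$ among all symmetric tensors supported on a plane.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:stat} with $\mathcal K=\Sym^3(\R^2)$, so that $C=M^\top\cdot S+Z$. If $C$ has rank at most two, then $U\cdot C$ is the required MLE. Otherwise $C$ is real-rooted. Suppose that this occurs on $\mathcal E_n$ for infinitely many $n$. Then some limit point has $C$ real-rooted and
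\[
M^\top\cdot S=C-\Gamma\circ C=(\tfrac13I-\Gamma)\circ C.
\]
Since $M$ is invertible, the left side is not real-rooted. We show, by a classical argument of Laguerre, that the right side is.

Let $x,y$ be an eigenbasis of $\frac13I-\Gamma$, with eigenvalues $a,b>0$. The right side is $(ax\partial_x+by\partial_y)C$. By continuity and scaling, it suffices to treat $C=\prod_{i=1}^3(y-t_ix)$ with real $t_i$. At $(x,y)=(1,\zeta)$ with $\zeta$ non-real, its image has the value
\[
C(1,\zeta)\sum_{i=1}^3\frac{b\zeta-at_i}{\zeta-t_i}.
\]
The map $t\mapsto(b\zeta-at)/(\zeta-t)$ sends $\R\cup\{\infty\}$ to a circle through $a$ and $b$, or to the point $a$ if $a=b$. The enclosed disc is convex and meets $\R$ only between $a$ and $b$. The sum is therefore nonzero. So the image has no non-real root, a contradiction.
\end{proof}

\subsection{Nearly orthogonal spikes}

We finally treat all signal strengths, including those at which only some spikes can be detected. For $u>\sqrt{8/3}$, write $\sqrt3\,u=1/\gamma+2\gamma$ with $\gamma<1/\sqrt2$, and let
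\[
\Sigma(u)=\kappa(\gamma)-\tfrac12(u-\sqrt3\,\gamma)^2.
\]
This is the complexity function of \cite{ABC}. It is decreasing, with a unique zero $E\approx1.657$. We use two known facts.

\smallskip\noindent\textbf{(F1)} \cite[Corollaries 12 and 13]{Sub}. For all $L$ and $\delta>0$, w.h.p.\ $W(\cdot)$ has $L$ critical points on the unit sphere whose values are within $\delta$ of $E$ and whose pairwise inner products lie in $[-\delta,\delta]$.

\smallskip\noindent\textbf{(F2)} \cite{JLM}, see also \cite{LMLKZ}. Let $v$ be uniform on the sphere, and let $\mathcal L$ be the density of $Y=\beta v^3+W$ with respect to the law of $W$. Then
\[
n^{-1}\Ex\log\mathcal L(Y)\to K(\beta):=\tfrac12\max_{0\le q<1}\big(\beta^2q^3+q+\log(1-q)\big),
\]
and $\|Y\|_\sigma\to\lambda(\beta)$ in probability. Here $\lambda(\beta)=E$ if $K(\beta)=0$. Otherwise $\lambda(\beta)=\beta q^{3/2}+\sqrt{3(1-q)}$, where the maximizer $q$ is the larger root of $3\beta^2q(1-q)=1$.

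\smallskip
Substituting $\gamma^2=1-q$ shows that $\Sigma(\lambda(\beta))=-K(\beta)$. By Gaussian concentration and rotation invariance, $n^{-1}\log\mathcal L(Y)\to K(\beta)$ in probability.

\begin{theorem}\label{thm:orth}
Fix $r$ and let $S=\sum_{j\le s}\beta_jv_j^3$, with orthonormal $v_j$ and $\beta_1\ge\dots\ge\beta_s\ge0$, padded with zero weights so that $s\ge r$. There is $\varepsilon_0>0$ such that, for every signal within distance $\varepsilon_0$ of $S$, the rank-$r$ MLE exists w.h.p. For the signal $S$ itself, its unit components are asymptotically orthogonal, and their weights tend in probability to $\lambda(\beta_1),\dots,\lambda(\beta_r)$.
\end{theorem}

The proof writes $T$ as a noise-like tensor in which a few maxima have been raised. Put $\lambda_j=\lambda(\beta_j)$ and $t_j=\lambda_j-E$. Let $\gamma$ correspond to $u=E$, and set $a=\sqrt3\,\gamma$, so that $\sqrt{2\kappa(\gamma)}=E-a$. Call a tensor $B$ \emph{$\varepsilon$-regular} if, for all orthogonal projectors $P$ of rank $k\in\{1,r\}$,
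\begin{equation}\label{eq:regular}
|P\cdot B|^2+\frac aE\sum_{i\le k}\big(\sigma_i(P\cdot B)-E\big)^2\le kE^2+\varepsilon.
\end{equation}
In particular, $\|B\|_\sigma^2\le E^2+\varepsilon$. Applying \eqref{eq:width} to $X=P\cdot W$, and using $2E\sqrt k\,|X|\le kE^2+|X|^2$, shows that $W$ is $\varepsilon$-regular w.h.p.

Let $\mathcal G_s(\varepsilon)$ be the rotation-invariant set of tensors $B+\sum_{j\le s}t_jx_j^3$, where $B$ is $\varepsilon$-regular, the $x_j$ are orthonormal, and $B(x_j)\ge E-\varepsilon$. The next lemma is a planting argument of the kind used in \cite{ACO}.

\begin{lemma}\label{lem:plant}
For every $\varepsilon>0$, $\dist(S+W,\mathcal G_s(\varepsilon))\to0$ in probability.
\end{lemma}

\begin{proof}
We add the spikes one at a time, the case of no spike being settled above. Let $S'=\sum_{j<s}\beta_jv_j^3$ and $\Phi=\dist(\cdot,\mathcal G_s(\varepsilon))$. For a unit vector $x$, let $W^x$ be the projection of $W$ orthogonal to $\{x^2y:y\in\R^n\}$. At a critical point $x$ we have $W=W(x)x^3+W^x$. Define
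\[
\Psi(x)=\Phi(S'+\lambda_sx^3+W^x),
\]
and let $\Psi_*$ be its value at an independent uniform point. In law, $\Psi_*=\Phi(O\cdot S'+\lambda_se_1^3+W^{e_1})$ with $O$ Haar distributed on $SO(n)$. This is Lipschitz in $(O,W)$. So $\Psi_*$ deviates from its median by more than $t$ with probability $O(e^{-cnt^2})$ \cite[Ch.~4]{AGZ}.

For $u\ge E$, small $\delta>0$ and any interval $\mathcal I$, the Kac--Rice formula gives
\begin{equation}\label{eq:sphere}
\Pb\big(\exists\text{ critical }x:\ |W(x)-u|\le\delta,\ \Psi(x)\in\mathcal I\big)\le e^{n(\Sigma(u)+O(\delta)+o(1))}\,\Pb(\Psi_*\in\mathcal I)^{1/2}.
\end{equation}
Indeed, $W^x$ is independent of the value and gradient at $x$. The volume of the sphere and the densities of these two contribute the rate $(1-\log3-u^2)/2$. The negative Hessian at level $u$ is $3uI-\sqrt6\,G$ with $G$ a GOE matrix, and we separate its determinant by Cauchy--Schwarz. A Lipschitz majorant of $\log|\cdot|$ and Gaussian concentration, as in Lemma~\ref{lem:det}, bound the rate of its $L^2$ norm by $\log(\sqrt3/\gamma)+\gamma^2$, where $\gamma$ corresponds to $u$. The two rates add up to $\Sigma(u)$.

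By induction, w.h.p.\ $S'+W$ is within $\delta$ of some $B+\sum_{j<s}t_jx_j^3\in\mathcal G_{s-1}(\varepsilon)$. Apply (F1) with $L$ large and inner products at most $1/L$. The Gram matrix of these points has norm at most $2$. So one of them, $x$, has value within $\delta$ of $E$ and inner product at most $\delta$ in absolute value with all $x_j$ and $v_j$, $j<s$. Then $B(x)=E+O(\delta)$. Orthogonalizing $x$ against the $x_j$ gives a vector $x_s$ with $B(x_s)\ge E-\varepsilon$ for small $\delta$, and shows that $\Psi(x)=O(\delta)$. Since $\Sigma(E)=0$, \eqref{eq:sphere} implies that $\Psi_*=O(\delta)$ with probability at least $e^{-O(\delta)n}$. By concentration, the median of $\Psi_*$ is $O(\sqrt\delta)$ for large $n$. As $\delta$ is arbitrary, $\Pb(\Psi_*>t)$ is exponentially small for each $t>0$.

Now let $Y=\beta_sv^3+W$ with $v$ uniform. We restrict to the two high-probability events of (F2), change measure to the law of $W$, and apply \eqref{eq:sphere} at the global maximizer. For $\delta<t$,
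\[
\Pb\big(\Phi(S'+Y)>2t\big)\le o(1)+e^{n(K(\beta_s)+\Sigma(\lambda_s)+O(\delta)+o(1))}\,\Pb(\Psi_*>t)^{1/2}.
\]
Since $K(\beta_s)+\Sigma(\lambda_s)=0$, this tends to zero when $\delta$ is small. Finally, $v$ is asymptotically orthogonal to $v_1,\dots,v_{s-1}$, so rotation invariance lets us replace it by $v_s$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $X=\sum_{i\le r}w_iu_i^3$, with unit $u_i$ and $w_i\ge0$, have its first $r$ singular values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Let $d_i$ be the distance from $u_i$ to the span of the other $u_j$. Then $\sigma_-\le w_id_i\le\sigma_+$ and $d_i^2\ge2\sigma_-^2/\sigma_+^2-1$.
\end{lemma}

\begin{proof}
The $u_j$ are independent. Let $y$ be the unit vector in their span with $\ip y{u_i}=d_i$ and $\ip y{u_j}=0$ for $j\ne i$. Then $X[y]=w_id_iu_i^2$, which gives the first claim. The second follows from $\sigma_-\le w_id_i=\ip{X[u_i]}{yu_i}\le\sigma_+\sqrt{(1+d_i^2)/2}$.
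\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Let $T$ be within $\varepsilon$ of $B+\sum_jt_jx_j^3\in\mathcal G_s(\varepsilon)$. Let $X$ have rank at most $r$, with $2\ip TX-|X|^2$ within $\varepsilon$ of its supremum. We show that the weights and inner products of the components of $X$ are within $o(1)$ of the stated values, where now $o(1)\to0$ as $\varepsilon\to0$, uniformly in $n$. Minimizing sequences then have bounded weights, so the infimum is attained. Together with Lemma~\ref{lem:plant}, this proves the theorem.

Let $P$ be a rank-$r$ projector with $P\cdot X=X$. Comparing $X$ with $\sum_{j\le r}\lambda_jx_j^3$ gives
\begin{equation}\label{eq:lower}
|P\cdot T|^2-|X-P\cdot T|^2\ge\sum_{j\le r}\lambda_j^2-o(1).
\end{equation}
For $t\ge0$ let $T_t=B+\sum_j\min(t,t_j)x_j^3$. Then $\|T_t\|_\sigma\le E+t+o(1)$, so
\[
\frac d{dt}|P\cdot T_t|^2=2\sum_{j:\,t_j>t}T_t(Px_j)\le2(E+t+o(1))\sum_{j:\,t_j>t}|Px_j|^3.
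\]
With $b_j=\lambda_j^2-E^2$, integration yields
\begin{equation}\label{eq:upper}
|P\cdot T|^2\le|P\cdot B|^2+\sum_jb_j|Px_j|^3+o(1).
\end{equation}
Since $|Px_j|\le1$ and $\sum_j|Px_j|^2\le r$, we also have
\[
\sum_jb_j|Px_j|^3\le\sum_jb_j|Px_j|^2\le\sum_{j\le r}b_j.
\]
Combined with \eqref{eq:regular}, \eqref{eq:lower} and \eqref{eq:upper}, this forces equality up to $o(1)$ throughout. Thus $X=P\cdot T+o(1)$, and $P\cdot B$ has $r$ singular values $E+o(1)$. Moreover, each $|Px_j|$ with $b_j>0$ is $o(1)$ or $1-o(1)$. If $J$ indexes the second kind, then $(b_j)_{j\in J}$ lists the positive numbers among $b_1,\dots,b_r$, and
\[
X=P\cdot B+\sum_{j\in J}t_jx_j^3+o(1).
\]

For $j\in J$, the matrix $(P\cdot B)[x_j]$ has norm at most $E+o(1)$ and inner product $E-o(1)$ with $x_j^2$. So it equals $Ex_j^2+o(1)$. Let $A$ multiply each $x_j$, $j\in J$, by $(E/\lambda_j)^{1/3}$ and fix their orthogonal complement. Then $A\cdot X=P\cdot B+o(1)$. By Lemma~\ref{lem:rigid}, the components $u_i$ of $A\cdot X$ are orthonormal up to $o(1)$, with weights $E+o(1)$. For $j\in J$ we have $\sum_i\ip{u_i}{x_j}^3=1-o(1)$, so $x_j$ is within $o(1)$ of some $u_i$. Applying $A^{-1}$ changes these weights to $\lambda_j+o(1)$, and changes all directions and all other weights by $o(1)$.
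\end{proof}

\section{Discussion}

Existence of the MLE is not monotone in the signal-to-noise ratio. Take the signal $\beta F_\tau$ of Corollary~\ref{cor:example}, with $\alpha=-1/2$ and a small fixed $\tau>0$. For small $\beta$ the MLE exists w.h.p., by Theorem~\ref{thm:orth} with $S=0$. It fails to exist from $\beta_0$ up to about $(4/(81\tau))^{1/4}$, and exists again beyond that value. The model is correctly specified throughout. In the window of failure, \eqref{eq:apriori} shows that the tensor is still estimated with relative error $O(1/\beta)$, while its fitted components diverge.

The transition lies far below the scale that a bound on the estimation error can resolve. The signal is at distance of order $\beta\tau$ from the boundary of the model, so \eqref{eq:apriori} alone guarantees existence only for $\tau\gtrsim\beta^{-1}$. The true threshold is at $\tau\asymp\beta^{-4}$, because all larger effects of the noise are linear maps applied to the components. The sign of the remaining effect depends on the other components, which is why a third one is needed for failure. When $\Theta<0$, noise restores existence for signals slightly outside the model.

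Some cases are not covered. We do not treat strongly correlated spikes of moderate strength, such as rank-two signals with $\sigma_2(S)<10$ that are far from orthogonal. Nor do we treat signals in which several pairs, or three or more components, nearly cancel at once. Tensors of higher order and non-symmetric tensors also remain to be studied.

\end{document}
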